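# Distributed estimation with a finite $H_\infty$ consensus level over Markovian networks: an exact condition for locally informed dynamic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is observed by a directed network whose links and sensors switch according to a finite Markov chain. Each node knows only its own sensing regime and incoming links, and receives noisy linear images of its neighbours' estimates. For this setting, Ugrinovskii gave rank-constrained matrix inequalities that are sufficient for convergence with an $H_\infty$ bound on disagreement. We show that, if the estimators may have memory and share a clock, these specifications can be met at some finite level if and only if a spectral cut condition holds. The condition is necessary even for nonlinear estimators that know the global network state. Our estimators are linear if every graph is strongly connected, and otherwise use a nonlinear decoder. If full estimates are exchanged and all graphs have the same nonempty set of roots, the condition also yields a linear continuous-time filter that achieves every level above a constant multiple of the channel noise gain.

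**Keywords:** distributed robust estimation, Markov jump systems, $H_\infty$ consensus, mean-square detectability.

## 1 Introduction

A node of an unreliable sensor network can tell which of its own links and sensors are working, but rarely knows the status of the others. Ugrinovskii [1] formulated an $H_\infty$ consensus estimation problem under this constraint. His main result [1, Theorem 2] gives observer gains that depend on the local state of each node, provided that certain linear matrix inequalities (LMIs) with nonconvex rank constraints are feasible. The necessary conditions in [1] examine one network state at a time. These results leave open which networks admit a solution, and whether the lack of global information makes this class smaller.

Related work covers parts of the question. For fixed graphs, detectability and existence conditions are given in [2,3,4]. For switching graphs there are hybrid observers [5], and observers that exchange the age of their information [6]. Recent results include a bound on the admissible instability over jointly connected graphs [7], an exact stability test for one observer under a commutativity assumption [8], and almost sure convergence over random networks for small step sizes [9].

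The closest exact stochastic results concern estimation at a single destination. They are the cut condition of Gupta et al. for one sensor and a network of erasure links [10], the two-sensor conditions of [11], and the conditions for Kalman filtering with random measurement matrices [12]. Our condition combines the cut idea of [10] with an eigenvalue-by-eigenvalue test like that of [12]. The channels of [1], however, do not deliver noise-free packets to which time stamps can be attached. They carry only a perturbed, and possibly partial, image of an estimate.

Our main result, Theorem 2, is a necessary and sufficient condition for the specifications of [1] to be achievable at some finite level by locally informed estimators with memory and a common clock. It allows dependent links, switching sensors, disconnected directed graphs and arbitrary nonzero interconnection matrices. The condition remains necessary when the global state is broadcast. Thus local information suffices whenever global information does.

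We use a larger class of estimators than [1]. Example 2 shows that this is unavoidable, since observers with memoryless switched gains cannot reach the exact condition. Theorem 2 does not identify the smallest level. Prescribed levels are treated in Theorem 3, for rooted graphs and exchange of full estimates. That theorem covers networks for which the LMIs of [1] are infeasible at every level.

The proofs borrow several ideas: signalling in decentralized control [13], full-information protocols and the splicing of executions in distributed computing [14,15], decoding over a union of subspaces [16], Kreisselmeier's filters [17], and strong coupling of observers [18]. The main new step is to show that a node can decode its error even though a zero message does not reveal whether the sender is correct or merely uninformed.

Section 2 states the problem. Section 3 solves an auxiliary static problem, from which Section 4 derives the estimators. Section 5 proves necessity and specializes the condition. Section 6 gives two examples.

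**Notation.** The Euclidean norm is $\|\cdot\|$, and $'$ denotes transposition. For a vector $b$ made of blocks in $\mathbf R^n$, $|b|$ is the largest norm of a block; the induced matrix norm has the same symbol. The largest real part of an eigenvalue of $X$ is $\alpha(X)$, with $\alpha=-\infty$ on the zero space. For a random process, $\|f\|_{\mathsf E}^2=\mathsf E\int_0^\infty\|f\|^2dt$. The letters $c,c'$ denote positive constants that may change from line to line.

## 2 Problem formulation

### 2.1 The switching network

The node set is $\mathbf V=\{1,\dots,N\}$. The *global state* $\eta(t)\in\mathcal I=\{1,\dots,M\}$ is a right-continuous Markov chain with respect to a filtration $\{\mathcal F_t\}$, with rate matrix $\Lambda=[\lambda_{kl}]$. In state $k$ the communication graph is $\mathbf G^k$, and $\mathbf V_i^k$ is the set of nodes that transmit to $i$. We put $\mathbf a_{ij}^k=1$ if $j\in\mathbf V_i^k$, and $\mathbf a_{ij}^k=0$ otherwise.

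The *local state* $\eta_i=\Phi_i(\eta)\in\mathcal I_i$ determines the neighbourhood and the measurement matrices of node $i$. As in [1], the map $(\Phi_1,\dots,\Phi_N)$ is one-to-one. Neither irreducibility nor connectivity is assumed.

For $Z\subseteq\mathcal I$, let $\Lambda_Z$ be the corresponding principal submatrix of $\Lambda$. Starting from $k\in Z$, the chain stays in $Z$ up to time $t$ with probability $(e^{\Lambda_Zt}\mathbf 1)_k$. Hence $\alpha(\Lambda_Z)\le0$, and $\alpha(\Lambda_Z)$ is nondecreasing in $Z$.

### 2.2 The estimation problem

The plant, the measurements and the received signals are those of [1]:

$$
\begin{aligned}
\dot x&=Ax+B_2\xi,\qquad x(0)=x_0\in\mathbf R^n,\\
y_i&=C_i^{\eta}x+D_i^{\eta}\xi+\bar D_i^{\eta}\xi_i,\\
v_{ij}&=H_{ij}\hat x_j+G_{ij}w_{ij},\qquad j\in\mathbf V_i^{\eta}.
\end{aligned}\tag{1}
$$

Here $\hat x_j$ is the estimate at node $j$. For every link, $G_{ij}G_{ij}'>0$. We also assume $H_{ij}\ne0$, since otherwise the link carries no information. The disturbances $\xi,\xi_i$ are deterministic and belong to $L_2[0,\infty)$. The $w_{ij}$ are progressively measurable, with $\|w_{ij}\|_{\mathsf E}<\infty$. Define the disturbance power and the disagreement by

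$$
\Delta=\|\xi\|^2+\frac1N\sum_i\Big(\|\xi_i\|^2+\sum_j\mathbf a_{ij}^{\eta}\|w_{ij}\|^2\Big),\qquad
\Psi=\frac1N\sum_{i,j}\mathbf a_{ij}^{\eta}\|\hat x_j-\hat x_i\|^2 .
$$

**Definition 1.** A *local estimator* at node $i$ is a causal measurable map, possibly time-varying, from $\eta_i$, $y_i$ and the received $v_{ij}$ to $\hat x_i$. A *global estimator* may also use $\eta$. Networks of estimators are required to be well posed: if no link enters $S\subseteq\mathbf V$ during $[0,\tau)$, then the equations of the nodes in $S$ have a unique solution on $[0,\tau)$, which depends causally and measurably on the data.

The observers of [1] are the local estimators

$$
\dot{\hat x}_i=A\hat x_i+\tilde L_i^{\eta_i}(y_i-C_i^\eta\hat x_i)+\sum_{j\in\mathbf V_i^\eta}\tilde K_{ij}^{\eta_i}(v_{ij}-H_{ij}\hat x_i),\qquad \hat x_i(0)=0. \tag{2}
$$

We keep the specifications of [1, Definition 2].

**Definition 2.** A network of estimators *achieves level $\gamma$* if, for some $P>0$ and all $x_0$, $\eta(0)$ and $i$, the following hold.

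1. Without disturbances, $\mathsf E\|x-\hat x_i\|^2$ decays exponentially, and $x-\hat x_i\to0$ almost surely.
2. For all disturbances, $\mathsf E\int_0^\infty\Psi\,dt\le\gamma^2\big(x_0'Px_0+\mathsf E\int_0^\infty\Delta\,dt\big)$.
3. For all disturbances, $\|x-\hat x_i\|_{\mathsf E}<\infty$, and $x-\hat x_i\to0$ almost surely.

Our constructions use $P=I$. We write $\mu=\|x_0\|^2+\mathsf E\int_0^\infty\Delta\,dt$.

## 3 An auxiliary static estimation problem

### 3.1 Residuals and records

For each real part $a$ of an eigenvalue of $A$, let $\mathcal E_a\subseteq\mathbf R^n$ be the spectral subspace of all eigenvalues with that real part. Choose coordinates in which these subspaces are mutually orthogonal.

Let $\mathcal O_i^k$ and $\mathcal O_{ij}$ be the unobservable subspaces of $(C_i^k,A)$ and $(H_{ij},A)$. Let $\Pi_i^k$ and $\Pi_{ij}$ be the orthogonal projectors with these kernels. An $A$-invariant subspace is the sum of its intersections with the $\mathcal E_a$, so these projectors preserve each $\mathcal E_a$. For $e=(e_1,\dots,e_N)\in(\mathbf R^n)^N$, the *residual* of node $i$ in state $k$ is

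$$
R_i^ke=\operatorname{col}\Big(\Pi_i^ke_i,\ \big(\mathbf a_{ij}^k\Pi_{ij}(e_i-e_j)\big)_{j\ne i}\Big).
$$

It depends on $k$ only through $\Phi_i(k)$.

In the auxiliary problem $e$ is constant, and node $i$ must recover $e_i$ after $L$ steps of communication. A *pattern* $\omega$ assigns a value $\omega_i(m)\in\mathcal I_i\cup\{0\}$ to each node $i$ and step $m=1,\dots,L$. The extra symbol $0$ marks a discarded step. Write $R_i^\omega(m)$ and $\mathbf a_{ij}^\omega(m)$ for the residual map and adjacency entries in local state $\omega_i(m)$. They are zero if $\omega_i(m)=0$.

A node cannot announce its local state by a signal of fixed amplitude, because the bound in Definition 2 vanishes with the initial state and the disturbances. We therefore encode the local state in the *position* of the data. The *record* $b_i(0)$ is empty, and

$$
b_i(m)=\chi\big(\omega_i(1),\dots,\omega_i(m)\big)\otimes
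\operatorname{col}\Big(R_i^\omega(m)e,\ b_i(m-1),\ \big(\mathbf a_{ij}^\omega(m)\,b_j(m-1)\big)_{j\ne i}\Big). \tag{3}
$$

The *tag* $\chi(\cdot)$ is the standard basis vector indexed by its argument in $(\mathcal I_i\cup\{0\})^m$. The final record is linear in $e$, say $b_i(L)=\mathcal M_i^\omega e$, and its dimension does not depend on $\omega$.

Call $(l,m-1)$ a *parent* of $(j,m)$ if $l=j$ or $\mathbf a_{jl}^\omega(m)=1$. Let $\preceq$ be the reflexive and transitive closure of this relation. Apart from zeros, $b_i(m)$ consists of copies of all the residuals $R_j^\omega(m')e$ with $(j,m')\preceq(i,m)$. In particular,

$$
|\mathcal M_i^\omega e|\le2|e|. \tag{4}
$$

### 3.2 Decoding without knowledge of the pattern

**Definition 3.** Fix $a$. An interval of steps $(m_1,m_2]$ is *informative* for $\omega$ if, for every $i$ and every $d\in\mathcal E_a^N$,

$$
R_j^\omega(m)d=0\ \text{ for all }(j,m)\preceq(i,m_2)\text{ with }m>m_1\quad\Longrightarrow\quad d_i=0 .
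$$

The pattern is *$a$-good* if $(0,\ell]$ and $(\ell,L]$ are both informative for some $\ell$.

An interval that contains an informative interval is itself informative.

**Theorem 1.** *For all $a$, $i$ and $L$ there is a measurable, positively homogeneous map $\mathcal D_i^a$ with values in $\mathcal E_a$ such that*

$$
\|e_i-\mathcal D_i^a(\mathcal M_i^\omega e+\nu)\|\le c_1\,1_{\{\omega\text{ is not }a\text{-good}\}}\,|e|+c_2(L)\|\nu\| \tag{5}
$$

*for every pattern $\omega$, every $e\in\mathcal E_a^N$ and every $\nu$ with blocks in $\mathcal E_a$. The constant $c_1$ does not depend on $L$.*

The proof is in the Appendix.

## 4 The main result

### 4.1 An exact solvability condition

Let $S\subseteq\mathbf V$ be nonempty and let $s$ be an eigenvalue of $A$. Let $u=(u_i)_{i\in S}$ be vectors in $\mathbf C^n$, not all zero, with $Au_i=su_i$. Define

$$
Z(S,u)=\big\{k:\ \mathbf V_i^k\subseteq S,\ \ C_i^ku_i=0,\ \ H_{ij}(u_i-u_j)=0\ \text{ for all }i\in S,\ j\in\mathbf V_i^k\big\}.
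$$

In these states no link enters $S$, and neither the sensors nor the internal links of $S$ detect $u$. Our condition is

$$
2\operatorname{Re}s+\alpha\big(\Lambda_{Z(S,u)}\big)<0\qquad\text{for all such }S,\ s,\ u. \tag{C}
$$

It is automatic when $\operatorname{Re}s<0$. It is also a finite test: for given $S$, $s$ and $Z$, the existence of $u$ with $Z\subseteq Z(S,u)$ is decided by the rank of a known matrix.

Divide $[0,T)$ into $L$ equal half-open slots. The *observed pattern* has $\omega_i(m)$ equal to the value of $\eta_i$ on slot $m$ if $\eta_i$ is constant there, and equal to $0$ otherwise.

**Lemma 1.** *Suppose (C) holds. There are $c,\rho>0$ such that, for all $a$, $T$ and $\eta(0)$, the observed pattern satisfies*

$$
\limsup_{L\to\infty}\mathsf P(\omega\text{ is not }a\text{-good})\le c\,e^{-(2a+\rho)T}.
$$

*Proof.* For $a<0$ this is trivial once $\rho\le-2a$, so let $a\ge0$. Call $Z\subseteq\mathcal I$ *blind* if there are a nonempty $S$ and a nonzero $d\in\mathcal E_a^S$ such that $\mathbf V_j^k\subseteq S$ and $R_j^kd=0$ for all $j\in S$, $k\in Z$. These residuals involve only components in $S$.

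The solutions $d$ form an $(I\otimes A)$-invariant subspace. Its complexification contains an eigenvector $u$ whose eigenvalue has real part $a$, and $Z\subseteq Z(S,u)$. By (C), every blind set therefore satisfies $\alpha(\Lambda_Z)<-2a-2\rho$, for a small $\rho>0$.

Put $\tau_0=0$. Let $\tau_r$ be the first $t\ge\tau_{r-1}$ at which the set of states visited during $[\tau_{r-1},t]$ is not blind, and call this set $Z_r$. The strong Markov property, with a sum over the blind sets, gives

$$
\mathsf P\big(\tau_r-\tau_{r-1}>t\mid\eta(t'),\,t'\le\tau_{r-1}\big)\le c\,e^{-(2a+2\rho)t}.
$$

Hence $\mathsf E e^{(2a+\rho)\tau_{2N}}<\infty$, and $\mathsf P(\tau_{2N}\ge T)\le c\,e^{-(2a+\rho)T}$. By Fatou's lemma, it remains to show that a path with $\tau_{2N}<T$ gives an $a$-good pattern for all large $L$.

Put $t_r=\tau_r+r\epsilon$, with $\epsilon>0$ so small that $t_{2N}<T$ and $\eta$ is constant on each $[\tau_r,\tau_r+(2N+1)\epsilon]$. Every state of $Z_r$ then occupies an interval of positive length in $[t_{r-1},t_r)$. Call the slots contained in $[t_{r-1},t_r)$ the $r$th group. For large $L$, this group contains, for each $k\in Z_r$, a slot on which $\eta\equiv k$.

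We claim that an interval $(m_1,m_2]$ containing $N$ groups is informative. Fix $i$ and put $S(m)=\{j:(j,m)\preceq(i,m_2)\}$. Then $i\in S(m)\subseteq S(m-1)$, and at most $N-1$ of these inclusions are strict. So there are a group $r$ and a set $S$ with $S(m-1)=S(m)=S$ for every slot $m$ of that group.

It follows that $\mathbf V_j^k\subseteq S$ for $j\in S$ and $k\in Z_r$. Any $d$ satisfying the premise of Definition 3 has $R_j^kd=0$ for these $j,k$. Since $Z_r$ is not blind, $d_i=0$. This proves the claim. Take $\ell$ to be the last slot of the $N$th group. $\square$

**Theorem 2.** *For the system (1), the following statements are equivalent.*

*(a) Some network of local estimators achieves a finite level.*

*(b) Some network of global estimators achieves a finite level.*

*(c) Condition (C) holds.*

*The estimators in (a) can be chosen finite-dimensional, periodic in time and positively homogeneous. If every $\mathbf G^k$ is strongly connected, they can also be chosen linear in $(y_i,v_{ij})$.*

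*Proof.* Clearly (a) implies (b). Theorem 4 in Section 5 shows that (b) implies (c). We assume (C) and construct local estimators. A change of coordinates only changes the finite level, so we use the coordinates of Section 3.

*Step 1: the estimator.* The estimator has period $T$, with $L$ slots per period. Node $i$ keeps a base estimate $\bar x_i$, initially zero, which obeys $\dot{\bar x}_i=A\bar x_i$ within each period. We describe one period, shifted to $[0,T)$, and put $e_i=x(0)-\bar x_i(0)$.

Choose $h_j\in\mathbf R^n$ with $H_{ij}h_j\neq0$ for every link that can leave $j$. This is possible because finitely many proper subspaces do not cover $\mathbf R^n$. On the closure of slot $m$, choose continuous scalar functions $\varphi_{m,1},\varphi_{m,2},\dots$ that are orthonormal in $L_2$ and orthogonal to all entries of $e^{At}$.

At the start of slot $m$, node $j$ holds a noisy record $\tilde b_j(m-1)$ with scalar entries $\tilde b_j^{(r)}$. During the slot its estimate is

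$$
\hat x_j(t)=\bar x_j(t)+\sum_r\tilde b_j^{(r)}\varphi_{m,r}(t)\,h_j . \tag{6}
$$

Node $i$ discards the slot if $\eta_i$ changes during it. Otherwise it has the signals

$$
\begin{aligned}
y_i-C_i^\eta\bar x_i&=C_i^\eta e^{At}e_i+C_i^\eta\!\int_0^te^{A(t-t')}B_2\xi\,dt'+D_i^\eta\xi+\bar D_i^\eta\xi_i,\\
v_{ij}-H_{ij}\bar x_i&=H_{ij}e^{At}(e_i-e_j)+\sum_r\tilde b_j^{(r)}\varphi_{m,r}H_{ij}h_j+G_{ij}w_{ij}.
\end{aligned}
$$

The maps $d\mapsto C_i^ke^{At}d$ and $d\mapsto H_{ij}e^{At}d$, with values in $L_2$ of the slot, have kernels $\mathcal O_i^k$ and $\mathcal O_{ij}$. Applying their pseudoinverses to these signals gives $\Pi_i^ke_i$ and $\Pi_{ij}(e_i-e_j)$. The terms containing $\varphi_{m,r}$ drop out by orthogonality. The inner product of the second signal with $\varphi_{m,r}H_{ij}h_j/\|H_{ij}h_j\|^2$ gives $\tilde b_j^{(r)}$. In each case the error is a bounded linear function of the disturbances in this period.

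Node $i$ inserts these values in (3) to form $\tilde b_i(m)$. Its tag depends only on $\eta_i$. By induction, for the observed pattern $\omega$,

$$
\|\tilde b_i(m)-b_i(m)\|\le c(T,L)\,\bar\nu,\qquad \bar\nu^2=\int_0^T\Delta\,dt. \tag{7}
$$

Let a superscript $a$ on a vector denote its blockwise projection on $\mathcal E_a$. At the end of the period, node $i$ sets

$$
\bar x_i(T)=\bar x_i(T-)+e^{AT}\sum_a\mathcal D_i^a\big(\tilde b_i(L)^a\big)
$$

and clears its record. This estimator is local. The network is well posed, because the estimates on each slot depend only on earlier slots.

*Step 2: contraction.* Let $e[q]$, $\omega[q]$ and $\bar\nu[q]$ refer to the period $[qT,(q+1)T)$. By (5) and (7),

$$
|e[q+1]^a|\le c_1\big\|e^{AT}|_{\mathcal E_a}\big\|\,1_{\{\omega[q]\text{ is not }a\text{-good}\}}\,|e[q]^a|+c(T,L)\,\bar\nu[q].
$$

We have $\|e^{AT}|_{\mathcal E_a}\|\le c(1+T)^ne^{aT}$, and $c_1$ depends on neither $T$ nor $L$. By Lemma 1 we can choose first $T$ and then $L$ so that

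$$
c_1^2\big\|e^{AT}|_{\mathcal E_a}\big\|^2\,\mathsf P(\omega\text{ is not }a\text{-good})\le\tfrac14
$$

for every $a$ and every initial state. Since $e[q]$ is $\mathcal F_{qT}$-measurable, the Markov property yields

$$
\mathsf E|e[q+1]^a|^2\le\tfrac12\mathsf E|e[q]^a|^2+c\,\mathsf E\bar\nu[q]^2. \tag{8}
$$

*Step 3: the specifications.* Let $Y_q$ be the supremum of $\sum_i\|x-\hat x_i\|^2$ over the $q$th period. By (4), (6) and (7), $Y_q\le c(|e[q]|^2+\bar\nu[q]^2)$. Summing (8) gives $\mathsf E\sum_qY_q\le c\mu$.

Thus $\sum_i\|x-\hat x_i\|_{\mathsf E}^2\le c\mu$, and $Y_q\to0$ almost surely. This proves property 3. Property 2 follows from $\Psi\le4\sum_i\|x-\hat x_i\|^2$. Without disturbances, (8) gives $\mathsf EY_q\le c\,2^{-q}\|x_0\|^2$, which proves property 1.

*Step 4: a linear decoder.* Only the maps $\mathcal D_i^a$ are nonlinear. Suppose every $\mathbf G^k$ is strongly connected, and put $L_0=L-N^2$. A *hypothesis* $(\varpi,k)$ is a pattern that equals $\varpi$ on the first $L_0$ steps and is given by state $k$ on the remaining steps.

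For all $i,j,k$, fix a walk $j=j_0,j_1,\dots,j_{N^2}=i$ in $\mathbf G^k$, with pauses allowed, such that $j_1,\dots,j_{N^2}$ include all nodes. Unfold (3) along this walk, using the tags prescribed by $(\varpi,k)$. This selects a fixed subvector of $b_i(L)$. It equals $b_j(L_0)$ if all these tags are the true ones, and it is zero otherwise.

Tags contain whole local histories, so they can all be true only if $\varpi$ is true. If $\eta$ is constant on the last $N^2$ slots, they are all true exactly for the true hypothesis.

Let $R^\varpi$ stack the distinct residual maps occurring in $\varpi$, restricted to $\mathcal E_a^N$. For each hypothesis, node $i$ reads one copy of each of these residuals from the $N$ selected subvectors. It applies the pseudoinverse of $R^\varpi$ and takes the $i$th component. Let $\mathcal D_i^a$ be the sum of the results over all hypotheses. This map is linear.

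Without noise, at most $M$ terms of the sum are nonzero. Each has norm at most $c|e|$, with $c$ independent of $L$, because the matrices $R^\varpi$ range over a fixed finite set. If $(0,L_0]$ is informative and $\eta$ is constant on the last $N^2$ slots, then $R^\varpi$ is injective and the sum equals $e_i$.

So (5) holds with this event in place of $a$-goodness. By the proof of Lemma 1, the event occurs for all large $L$ whenever $\tau_{2N}<T$. Steps 2 and 3 therefore apply unchanged. $\square$

**Corollary 1.** *If the convex LMIs of [1, Corollary 1], which assume a broadcast of the global state, are feasible for some $\gamma$, then local estimators achieve a finite level.*

Indeed, those LMIs imply statement (b). No rank constraints are needed for this conclusion.

**Remark 1.** The construction is an existence proof. The dimension of the records grows very quickly with $L$, and the resulting level may be large. In particular, Corollary 1 does not assert that the value of $\gamma$ in the LMIs is retained.

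### 4.2 Special case: exchange of full estimates over rooted graphs

Suppose now that $H_{ij}=I$. Suppose also that each $\mathbf G^k$ has a nonempty set $S^k$ of roots, that is, of nodes from which every node can be reached. Consider the local filters

$$
\begin{aligned}
\dot W_i&=-(A'+2\theta I)W_i-W_iA+(C_i^\eta)'C_i^\eta,\\
\dot z_i&=-(A'+2\theta I)z_i+(C_i^\eta)'y_i,\\
\dot{\hat x}_i&=A\hat x_i+\kappa(z_i-W_i\hat x_i)+g\sum_{j\in\mathbf V_i^\eta}(v_{ij}-\hat x_i),
\end{aligned}\tag{9}
$$

with zero initial conditions and positive scalars $\theta,\kappa,g$. They need no clock, and only $\hat x_i$ is transmitted.

For $k\in Z\subseteq\mathcal I$, let $a_k(Z)$ be the value of $\alpha$ for the restriction of $A$ to $\bigcap_{i\in S^k,\,l\in Z}\mathcal O_i^l$. We use the following condition.

**(C′)** For each nonempty $Z$ there are real numbers $r_k(Z)>a_k(Z)$, $k\in Z$, such that $\Lambda_Z+2\operatorname{diag}[r_k(Z)]$ is Hurwitz.

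**Theorem 3.** *Suppose $H_{ij}=I$ and every graph has a root. Put $\sigma=\max\|G_{ij}\|$.*

*(a) If (C′) holds, there is a constant $c_*$, depending only on $A$, the $C_i^k$, the graphs and $\Lambda$, with the following property. For every $\gamma>c_*\sigma$, the filters (9), written in a suitable basis and with suitable $\theta,\kappa$, achieve level $\gamma$ for all sufficiently large $g$.*

*(b) If $S^k$ does not depend on $k$, then (C′) is equivalent to (C).*

*Proof.* Take $\epsilon>0$ smaller than all the gaps $r_k(Z)-a_k(Z)$. Choose a basis in which the $\mathcal E_a$ are orthogonal and $x'Ax\le(a+\epsilon)\|x\|^2$ on $\mathcal E_a$. A scaled real Jordan basis has these properties. The effect of this change on norms is absorbed in $c_*$.

Fix $\theta>\|A\|$. Then $0\le W_i\le\bar wI$, where $\bar w=\max\|C_i^k\|^2/(2\theta-2\|A\|)$, and these bounds are preserved from any initial value that satisfies them. The variables $\zeta_i=z_i-W_ix$ and $e_i=x-\hat x_i$ obey

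$$
\begin{aligned}
\dot\zeta_i&=-(A'+2\theta I)\zeta_i+(C_i^\eta)'(D_i^\eta\xi+\bar D_i^\eta\xi_i)-W_iB_2\xi,\qquad\zeta_i(0)=0,\\
\dot e_i&=(A-\kappa W_i)e_i+g\sum_j\mathbf a_{ij}^\eta(e_j-e_i)+f_i,
\end{aligned}\tag{10}
$$

where $f_i=B_2\xi-\kappa\zeta_i-g\sum_j\mathbf a_{ij}^\eta G_{ij}w_{ij}$.

Since $\mathbf G^k$ is rooted, its Laplacian has a simple zero eigenvalue, and its other eigenvalues have positive real parts. Its left null probability vector $\pi^k$ is positive exactly on $S^k$. The differences $\delta=(e_i-e_1)_{i\ge2}$ therefore satisfy

$$
\dot\delta=-g(\tilde{\mathcal L}^\eta\otimes I)\delta+\tilde f,\qquad\|\tilde f\|\le c(\|e\|+\|f\|), \tag{11}
$$

where each $-\tilde{\mathcal L}^k$ is Hurwitz and $c$ does not depend on $g$.

*Step 1: stability uniformly in $g$.* Let $U(t,t')$ be the transition matrix of the equation for $e$ with $f=0$. At a node where $\|e_i\|$ is largest, $e_i'\dot e_i\le\|A\|\|e_i\|^2$. Hence $|U(t,t')|\le e^{\|A\|(t-t')}$.

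Fix $T$ and a path of $\eta$. Let $\Theta$ be the supremum of $|U(T,0)|$ over all initial values $0\le W_i(0)\le\bar wI$. Let $W_i^0\le W_i$ be the solution that starts from zero, and let $Z_t$ be the set of states visited during $[0,t]$. Since $W_i^0$ is a weighted observability Gramian, $\ker W_i^0(t)=\bigcap_{l\in Z_t}\mathcal O_i^l$ for almost all $t$. Put

$$
\beta_\kappa(t)=\max_{\|x\|=1}x'\Big(A-\kappa\sum_i\pi_i^{\eta(t)}W_i^0(t)\Big)x .
$$

Consider a solution with $f=0$ and $|e(0)|\le1$, and a sojourn interval $[t_1,t_2)\subseteq[0,T)$ in state $k$. By (11), $\|\delta(t)\|\le c(e^{-c'g(t-t_1)}+1/g)$ on this interval, uniformly in $W_i(0)$. The mean $\bar e=\sum_i\pi_i^ke_i$ satisfies $\|\bar e(t_1)\|\le|e(t_1)|$ and

$$
\dot{\bar e}=\Big(A-\kappa\sum_i\pi_i^kW_i\Big)\bar e+O(\|\delta\|).
$$

Hence $|e(t_2)|\le\exp\big(\int_{t_1}^{t_2}\beta_\kappa dt\big)|e(t_1)|+o(1)$ as $g\to\infty$. There are finitely many sojourn intervals, so $\limsup_{g\to\infty}\Theta\le\exp\int_0^T\beta_\kappa dt$.

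As $\kappa\to\infty$, $\beta_\kappa(t)$ decreases to the maximum of $x'Ax$ over unit vectors in $\bigcap_{i\in S^{\eta(t)}}\ker W_i^0(t)$, or to $-\infty$ if there are none. By the choice of basis, this limit is less than $r_{\eta(t)}(Z_t)$ for almost all $t$. Fatou's lemma and monotone convergence give

$$
\limsup_{\kappa\to\infty}\,\limsup_{g\to\infty}\mathsf E\Theta^2\le\mathsf E\exp\Big(2\int_0^Tr_{\eta(t)}(Z_t)\,dt\Big).
$$

The pair $(\eta(t),Z_t)$ is a finite Markov chain in which $Z_t$ only grows. By the Feynman–Kac formula, the right side is a row sum of $e^{QT}$, where $Q$ is block triangular with the Hurwitz diagonal blocks in (C′). It therefore tends to zero as $T\to\infty$.

Choose $T$, then $\kappa$, then $g_0$, so that $\mathsf E\Theta^2\le1/2$ for all $g\ge g_0$ and all $\eta(0)$. By the Markov property,

$$
\mathsf E\big[|U(t,t')|^2\mid\mathcal F_{t'}\big]\le c\,e^{-c'(t-t')}, \tag{12}
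$$

with constants independent of $g\ge g_0$.

*Step 2: performance.* Variation of constants, (12), and the inequalities of Minkowski and Young give $\|e\|_{\mathsf E}\le c(\|x_0\|+\|f\|_{\mathsf E})$. By (10),

$$
\|f\|_{\mathsf E}\le(c_B+c\,g\sigma)\sqrt\mu .
$$

Only $c_B$ depends on $B_2$, $D_i^k$ and $\bar D_i^k$. Both $e$ and $\dot e$ are almost surely square integrable, so $e\to0$ almost surely. Without disturbances $f=0$, and (12) applies. This proves properties 1 and 3.

Let $X^k>0$ solve $X^k\tilde{\mathcal L}^k+(\tilde{\mathcal L}^k)'X^k=I$. Along (11), for large $g$, the drift of $\delta'(X^\eta\otimes I)\delta$ is at most

$$
-g\|\delta\|^2+c\|\delta\|^2+c\|\delta\|\|\tilde f\|\le-\frac g2\|\delta\|^2+\frac{c'}g\|\tilde f\|^2 .
$$

Since $\delta(0)=0$, Dynkin's formula gives $\|\delta\|_{\mathsf E}\le c\|\tilde f\|_{\mathsf E}/g$. As $\Psi\le c\|\delta\|^2$, we obtain

$$
\Big(\mathsf E\int_0^\infty\Psi\,dt\Big)^{1/2}\le\Big(c_*\sigma+\frac{c(1+c_B)}g\Big)\sqrt\mu .
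$$

This proves (a).

*Step 3: a common root set.* By (a) and Theorem 2, (C′) implies (C). Conversely, let $S^k=S$ for all $k$. Then no link ever enters $S$, and $a_k(Z)=a(Z)$ does not depend on $k$.

If $a(Z)$ is finite, choose an eigenvector in the complexification of $\bigcap_{i\in S,\,l\in Z}\mathcal O_i^l$ whose eigenvalue has real part $a(Z)$. Take every $u_i$ equal to it. Then $Z\subseteq Z(S,u)$, so (C) gives $2a(Z)+\alpha(\Lambda_Z)<0$. This inequality is trivial if $a(Z)=-\infty$. In both cases a common value $r_k(Z)\in\big(a(Z),-\alpha(\Lambda_Z)/2\big)$ verifies (C′). $\square$

## 5 Requirements on the network and the channels

We return to the general system (1) and prove the necessity part of Theorem 2.

**Theorem 4.** *Suppose a network of global estimators satisfies $\|x-\hat x_i\|_{\mathsf E}<\infty$ for all $i$, $x_0$, $\eta(0)$ and all disturbances. Then (C) holds.*

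*Proof.* Take $S,s,u$ with $Z=Z(S,u)$ nonempty. Start the chain in $Z$, and let $\tau$ be its exit time. For each $i\in S$, consider the disturbance-free run with plant trajectory $x^{(i)}(t)=\operatorname{Re}(e^{st}u_i)$. Denote its estimates by $\hat x_j^{(i)}$ and its errors by $e_j^{(i)}=x^{(i)}-\hat x_j^{(i)}$. All runs use the same path of $\eta$.

Now consider a run with $x_0=0$, $\xi=0$ and $\xi_i=0$. For $t<\tau$, $i\in S$ and $j\in\mathbf V_i^{\eta(t)}$, let

$$
w_{ij}=G_{ij}'(G_{ij}G_{ij}')^{-1}H_{ij}\big(\hat x_j^{(i)}-\hat x_j^{(j)}\big),
$$

and let $w_{ij}=0$ otherwise. For these $t,i,j$ we have $H_{ij}(x^{(i)}-x^{(j)})=0$. Hence $G_{ij}w_{ij}=H_{ij}(e_j^{(j)}-e_j^{(i)})$, so this disturbance is admissible.

The functions $\hat x_i=\hat x_i^{(i)}$, $i\in S$, solve the equations of the new run on $[0,\tau)$. Indeed, node $i$ then receives $y_i=0=C_i^\eta x^{(i)}$ and $v_{ij}=H_{ij}\hat x_j^{(i)}$, exactly as in run $i$. By uniqueness, these are the actual estimates.

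The plant state in the new run is zero, so $\mathsf E\int_0^\tau\|\hat x_i^{(i)}\|^2dt<\infty$. Together with $\|e_i^{(i)}\|_{\mathsf E}<\infty$, this gives $\mathsf E\int_0^\tau\|x^{(i)}\|^2dt<\infty$.

Repeat the argument with $\sqrt{-1}\,u$, and add the two bounds for an $i$ with $u_i\ne0$. We obtain $\int_0^\infty e^{2t\operatorname{Re}s}\,\mathsf P(\tau>t)\,dt<\infty$ for every initial state in $Z$. The nonnegative matrix function $e^{(\Lambda_Z+2\operatorname{Re}s\,I)t}$ is therefore integrable, which is (C). $\square$

The condition simplifies when the links reveal all nondecaying modes.

**Corollary 2.** *Suppose every pair $(H_{ij},A)$ is detectable.*

*(a) It suffices to check (C) with all $u_i$ equal.*

*(b) Suppose also that links and sensors are independent on/off Markov chains. Let link $(j,i)$ recover at rate $\varrho_{ij}$, with $\varrho_{ij}=0$ for absent links. Let sensor $i$ switch between $C_i$ and $0$, and recover at rate $\varrho_i$. Then a finite level is achievable if and only if*

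$$
2\operatorname{Re}s<\sum_{i\in S,\ j\notin S}\varrho_{ij}+\sum_{i\in S:\ C_iu\ne0}\varrho_i \tag{13}
$$

*for every nonempty $S$ and every eigenpair $(s,u)$ of $A$ with $\operatorname{Re}s\ge0$.*

*Proof.* (a) For $\operatorname{Re}s\ge0$, detectability turns $H_{ij}(u_i-u_j)=0$ into $u_i=u_j$. Pick $u_{i_0}\neq0$ and put $S_0=\{i\in S:u_i=u_{i_0}\}$. No link enters $S_0$ in any state of $Z(S,u)$. Thus $Z(S,u)\subseteq Z(S_0,u|_{S_0})$.

(b) The set $Z(S,u)$ consists of the states in which all links and sensors counted in (13) are off. The chain leaves this set at a constant rate equal to the right side of (13). $\square$

The failure rates do not appear in (13). If $s$ has geometric multiplicity one, the minimum over $S$ takes $N$ maximum-flow computations, even though $M$ is exponential in the number of links.

Finally, the linear dependence on $\sigma$ in Theorem 3 cannot be improved in general by filters of the same type.

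**Proposition 1.** *Let $H_{ij}=I$ and $G_{ij}=\sigma I$. Suppose some node $i$ has $C_i^ku=0$ for all $k$, where $u$ is an eigenvector of $A$ with $\operatorname{Re}s\ge0$. Consider filters given by linear differential equations with bounded coefficients and zero initial state, in which the estimate is part of the state, such as (2) or (9). If they achieve level $\gamma$, then $\gamma\ge\sigma$.*

*Proof.* Scale $u$ so that $x_0=\operatorname{Re}u\ne0$, and let $\xi$ and all $\xi_l$ vanish. On every active link use $w_{lj}=(\hat x_l-\hat x_j)/\sigma$ until time $T$, and zero afterwards. For $J_T=\mathsf E\int_0^T\Psi\,dt<\infty$, property 2 gives $J_T\le\gamma^2x_0'Px_0+(\gamma/\sigma)^2J_T$.

If $\gamma<\sigma$, then $J_T$ is bounded, so the disturbance with $T=\infty$ is admissible. Under it, $y_i=0$ and $v_{ij}=\hat x_i$, which forces $\hat x_i\equiv0$. Since $x\notin L_2$, this contradicts property 3. $\square$

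## 6 Examples

**Example 1: the LMIs of [1] can fail at every level.** Let $n=1$ and $A=a\ge0$. Take the fixed path $1\to2\to3$, with $H_{ij}=1$, $G_{ij}=\sigma$, $D_i=0$, $\bar D_i=1$ and $C_2=C_3=0$. Let $C_1$ switch between $1$ and $0$ according to an irreducible chain with recovery rate $\varrho$.

Condition (C) reads $2a<\varrho$. When it holds, Theorem 3 gives every level $\gamma>c_*\sigma$.

Both Theorem 2 and Corollary 1 of [1] require scalars $X_i^k>0$ and $\delta_i>0$ satisfying coupled LMIs. Put $b=\gamma^2/\sigma^2-1$. The leading block for node 2 and a Schur complement for node 3 imply

$$
2\delta_2X_2^k+\sum_l\lambda_{kl}X_2^l<b-1,\qquad
\frac{b^2}{\delta_2X_2^k}+\sum_l\lambda_{kl}X_3^l<b .
$$

Averaging over the invariant distribution removes the sums. Let $\bar X_2$ be the average of $X_2^k$. The first inequality gives $0<2\delta_2\bar X_2<b-1$. By Jensen's inequality, the second gives $\delta_2\bar X_2>b$. These are incompatible. So the LMIs are infeasible for all $\gamma$, $\sigma$ and transition rates.

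**Example 2: memoryless gains do not reach (C).** Let $A=aI_2$ with $a\ge0$. Take two nodes with a permanent link $1\to2$, $H_{21}=I$ and $C_2=0$. Let $M=3$ and $\lambda_{kl}=1$ for $k\neq l$. Let the kernels of the row vectors $C_1^k$ be spanned by unit vectors $u_1,u_2,u_3$ at mutual angles of $120^\circ$.

A nonzero vector lies in at most one of these kernels, so (C) reads $a<1$. Theorem 3 applies throughout this range.

For an observer (2), the disturbance-free error at node 1 obeys $\dot e_1=(aI-\tilde L_1^\eta C_1^\eta)e_1$. By the coupled Lyapunov criterion [19], mean-square stability requires matrices $X^k>0$ such that

$$
(aI-\tilde L_1^kC_1^k)'X^k+X^k(aI-\tilde L_1^kC_1^k)+\sum_l\lambda_{kl}X^l<0 .
$$

Evaluate the $k$th form at $u_k$, sum over $k$, and use $\sum_ku_ku_k'=\frac32I$. This gives

$$
\sum_l\operatorname{tr}\Big(X^l\big[(2a-3)u_lu_l'+\tfrac32I\big]\Big)<0 .
$$

For $a\ge3/4$ each bracket is positive semidefinite, so this is impossible. Thus for $3/4\le a<1$ the filters (9) solve the problem and no observer (2) does, although node 1 knows the global state.

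## 7 Conclusions

For the network model of [1], condition (C) decides whether estimators with memory and a common clock can converge with a finite $H_\infty$ consensus level. The answer is the same for local and for global knowledge of the network state. With full estimates and a common nonempty root set, a linear continuous-time filter works under the same condition, at any level above a constant multiple of the channel noise gain.

We have not determined the optimal level, or how much it increases when only local information is available. It also remains open whether linear estimators suffice for all directed networks that satisfy (C).

## Appendix: Proof of Theorem 1

Fix $a$ and $i$. All vectors below have blocks in $\mathcal E_a$, and "good" means $a$-good.

**Lemma 2.** *If $\omega$ and $\bar\omega$ are good and $\mathcal M_i^\omega e=\mathcal M_i^{\bar\omega}\bar e$, then $e_i=\bar e_i$.*

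*Proof.* Write $b$ and $\bar b$ for the records of $(\omega,e)$ and $(\bar\omega,\bar e)$. Three facts follow from (3).

- **(F1)** If a record is zero, then so are its residual and the records of its parents.
- **(F2)** If $b_j(m)=\bar b_j(m)\ne0$, then the tags coincide. Hence $\omega_j(m)=\bar\omega_j(m)$, $R_j^\omega(m)(e-\bar e)=0$, and the two records of every parent of $(j,m)$ coincide.
- **(F3)** If $b_j(m)=\bar b_j(m)$, then $b_j(m')=\bar b_j(m')$ for all $m'\le m$. This follows from (F1) and (F2).

Let $\ell$ and $\bar\ell$ be the splitting steps in Definition 3. By symmetry, assume $\ell\ge\bar\ell$. Then $(0,\ell]$ is informative for both patterns, and $(\ell,L]$ is informative for $\omega$. Define

$$
d_l=\begin{cases}e_l-\bar e_l,&\text{if }b_l(\ell)=\bar b_l(\ell),\\0,&\text{otherwise.}\end{cases}
$$

Take $(j,m)\preceq(i,L)$ in the order of $\omega$, with $m>\ell$. We show that $R_j^\omega(m)d=0$. This vector involves only those $d_l$ for which $(l,m-1)$ is a parent of $(j,m)$.

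Suppose first that $b_j(m)\ne0$. By (F1), all records along a chain of parents from $(i,L)$ down to $(j,m)$ are nonzero. Applying (F2) along this chain gives $b_j(m)=\bar b_j(m)$. By (F2) and (F3), every parent has $b_l(\ell)=\bar b_l(\ell)$. Hence $R_j^\omega(m)d=R_j^\omega(m)(e-\bar e)=0$.

Suppose next that $b_j(m)=0$. By (F1), every parent has $b_l(\ell)=0$. If $\bar b_l(\ell)\ne0$, then $d_l=0$ by definition. If $\bar b_l(\ell)=0$, then $e_l=\bar e_l=0$, because $(0,\ell]$ is informative for both patterns. So again $R_j^\omega(m)d=0$.

Since $(\ell,L]$ is informative for $\omega$, we conclude that $d_i=0$. By (F3), $d_i=e_i-\bar e_i$. $\square$

**Proof of Theorem 1.** If there are no good patterns, take $\mathcal D_i^a=0$. Otherwise, for good $\omega,\bar\omega$, Lemma 2 shows that the linear map $(e,\bar e)\mapsto e_i-\bar e_i$ vanishes on the kernel of $(e,\bar e)\mapsto\mathcal M_i^\omega e-\mathcal M_i^{\bar\omega}\bar e$. There are finitely many patterns, so for some $c_L$,

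$$
\|e_i-\bar e_i\|\le c_L\|\mathcal M_i^\omega e-\mathcal M_i^{\bar\omega}\bar e\|. \tag{14}
$$

Next, let $F$ be a set of pairs $(j,k)$ such that the equations $R_j^kd=0$, $(j,k)\in F$, force $d_i=0$. Then $\|d_i\|\le c_0\max_F|R_j^kd|$ for all $d$. One constant $c_0$ serves all such subsets of $\mathbf V\times\mathcal I$, so it does not depend on $L$. For good $\omega$, the interval $(0,L]$ is informative, and therefore

$$
\|e_i\|\le c_0|\mathcal M_i^\omega e|. \tag{15}
$$

Given $\tilde b$, minimize $\|\tilde b-\mathcal M_i^{\bar\omega}\bar e\|$ over good $\bar\omega$ and $\bar e\in\mathcal E_a^N$. Take the first minimizing pattern in a fixed ordering, and the corresponding $\bar e$ of least norm. Define $\mathcal D_i^a(\tilde b)$ as the projection of $\bar e_i$ onto the ball of radius $c_0|\tilde b|$ centred at zero. This map is measurable and positively homogeneous.

Let $\tilde b=\mathcal M_i^\omega e+\nu$. For any pattern, (4) gives

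$$
\|e_i-\mathcal D_i^a(\tilde b)\|\le(1+2c_0)|e|+c_0\|\nu\|.
$$

If $\omega$ is good, then $(\omega,e)$ is a candidate in the minimization. Hence $\|\mathcal M_i^\omega e-\mathcal M_i^{\bar\omega}\bar e\|\le2\|\nu\|$, and (14) gives $\|e_i-\bar e_i\|\le2c_L\|\nu\|$. By (15), $e_i$ lies within distance $c_0\|\nu\|$ of the ball. Projection onto a ball is nonexpansive, so

$$
\|e_i-\mathcal D_i^a(\tilde b)\|\le(c_0+2c_L)\|\nu\|.
$$

This proves (5) with $c_1=1+2c_0$ and $c_2(L)=c_0+2c_L$. $\square$

## References

[1] V. Ugrinovskii. Distributed robust estimation over randomly switching networks using $H_\infty$ consensus. *Automatica* 49, 2013. arXiv:1512.01294.

[2] V. Ugrinovskii. Conditions for detectability in distributed consensus-based observer networks. arXiv:1303.6397.

[3] S. Park and N. C. Martins. A class of LTI distributed observers for LTI plants: necessary and sufficient conditions for stabilizability. arXiv:1401.0926.

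[4] A. Mitra and S. Sundaram. Distributed observers for LTI systems. arXiv:1608.01429.

[5] L. Wang, J. Liu and A. S. Morse. A hybrid observer for estimating the state of a distributed linear system. arXiv:2208.02936.

[6] A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram. Distributed state estimation over time-varying graphs: exploiting the age-of-information. *IEEE Trans. Automat. Control* 67, 2022.

[7] Y. Chen, T. Liu and J. Huang. Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975.

[8] S. Koo, J. G. Lee and H. Shim. On stability of a distributed observer over switching networks: the case of commutative coupling. arXiv:2609.26065.

[9] Y. J. Do and J. G. Lee. A distributed observer with random agent activations over random communication networks. arXiv:2611.11392.

[10] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray and B. Hassibi. Data transmission over networks for estimation and control. *IEEE Trans. Automat. Control* 54, 2009.

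[11] V. Gupta, N. C. Martins and J. S. Baras. Optimal output feedback control using two remote sensors over erasure channels. *IEEE Trans. Automat. Control* 54, 2009.

[12] D. Marelli, T. Sui, E. Rohr and M. Fu. Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations. arXiv:1806.08098.

[13] H. Kobayashi, H. Hanafusa and T. Yoshikawa. Controllability under decentralized information structure. *IEEE Trans. Automat. Control* 23, 1978.

[14] N. A. Lynch. *Distributed Algorithms*. Morgan Kaufmann, 1996.

[15] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1, 1986.

[16] Y. M. Lu and M. N. Do. A theory for sampling signals from a union of subspaces. *IEEE Trans. Signal Process.* 56, 2008.

[17] G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Automat. Control* 22, 1977.

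[18] T. Kim, H. Shim and D. D. Cho. Distributed Luenberger observer design. *Proc. IEEE Conf. Decision and Control*, 2016.

[19] O. L. V. Costa, M. D. Fragoso and M. G. Todorov. *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.
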